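# Re-Censoring: Finite-Sample Selection of Low-Risk Patients When the Censoring Mechanism Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to calibrate screening rules with finite-sample guarantees when the data are right-censored by an unknown, covariate-dependent mechanism. We show that this problem reduces to one in which the censoring mechanism is known. A sequential algorithm censors some additional patients. Up to an explicit error, the entire resulting data set is distributed as if its censoring times had been drawn independently from a known hazard. The algorithm needs a confidence ellipsoid for the log censoring hazard and assumes nothing about the distribution of covariates and survival times. Both the error and the added censoring vanish when the ellipsoid's pointwise width is $o(1/\sqrt{\log n})$. As a result, Learn-Then-Test calibration and conformal selection control their error rates at every sample size. The risk bounds are also semiparametrically efficient whenever the survival model is consistent, at any rate. For censoring hazards with Sobolev smoothness $s$ in $d$ covariates, an asymptotically lossless reduction exists if and only if $s>d/2$.

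## 1 Introduction

### 1.1 Background and Motivation

Suppose a study must enroll a group of patients whose probability of an adverse event within three months is at most 10%. A survival model ranks the candidates, and a hold-out data set determines how far down the ranking one may go. If all hold-out outcomes are observed, this choice can be made with finite-sample guarantees, however poor the model is.

Right-censoring undermines these guarantees. Sesia and Svetnik (2025b) adapt two calibration frameworks to censored data. One controls the event rate among selected patients with high probability (HP), and the other controls the false discovery rate (FDR). Both use inverse probability of censoring weighting or its augmented form (AIPCW), and both are approximate because the weights are estimated.

The difficulty is greatest for HP calibration. A confidence bound based on $n$ patients has a margin of order $n^{-1/2}$, so a bias of larger order can destroy its coverage. The usual justification of AIPCW therefore requires the product of the errors of the survival and censoring models to be $o(n^{-1/2})$. Validity then depends on the accuracy of the survival model, which calibration was meant to treat as a black box.

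If the censoring mechanism were known, the problem would disappear. This paper shows that one can *make* it known, by discarding a small, carefully chosen part of the follow-up.

### 1.2 Contributions

Our results fall into three parts.

First, we introduce *re-censoring*. It would be easy to raise an unknown hazard $h$ to a known hazard $\bar h$ if we could add censoring at rate $\bar h-h$. Substituting an estimate of $h$ leaves an error that accumulates over patients. We instead let a Gaussian perturbation of the estimate evolve with the data, in a way that keeps it independent of the output. Theorem 1 shows that the estimation error is then paid once for the whole sample. It concerns the joint law of the data, so it transfers the guarantees of any procedure designed for known censoring.

Second, we obtain finite-sample HP and FDR guarantees for screening (Theorem 2 and Corollary 2). With the explicit construction in Proposition 1, the only modeling assumption is a norm bound on the log censoring hazard. Theorem 3 shows that the risk bound agrees to first order with the AIPCW bound of an oracle who knows both true models. No product-rate condition is needed.

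Third, we determine how much smoothness the reduction requires. Theorem 4 shows that our algorithm is asymptotically lossless for every $s>d/2$, and that no re-censoring scheme is for $s\le d/2$.

**Table 1.** Requirements for an efficient HP risk bound.

| Method | Censoring hazard | Survival model | Validity |
|---|---|---|---|
| AIPCW, delta method | Estimated | Product of errors $o(n^{-1/2})$ | Asymptotic |
| AIPCW, exact mean test | Known | Consistent | Finite-sample, for any survival model |
| Re-censoring | In an ellipsoid of width $o(1/\sqrt{\log n})$ | Consistent | Finite-sample, for any survival model |

### 1.3 Related Works

Conformal survival analysis began with Candès, Lei and Ren (2023), whose guarantee is exact when censoring times are observed for everyone and their law is known. The closest precursor of our approach is Sesia and Svetnik (2025a), who impute missing censoring times from a fitted model and obtain asymptotic guarantees. Recent methods retain a nuisance estimation error in their coverage (Wang et al., 2026; Mao, 2026) or assume a known censoring law (Hultberg et al., 2026). Bai and Jin (2026) treat general selective risks, with asymptotic guarantees when weights are estimated. Small-sample survival intervals such as that of Fay, Brittain and Proschan (2013) concern censoring without covariates.

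Treating an estimated mechanism as known can be justified by a total variation bound (Berrett et al., 2020). That bound is of order $\sqrt n$ times the estimation error. Even in a parametric model, it does not vanish unless the training sample is much larger than $n$. Barber and Janson (2022) avoid this problem in parametric goodness-of-fit testing by conditioning on a randomly perturbed estimator. We also use a perturbation, but our output is a coarsening of the real data, and the model may be infinite-dimensional.

For a single functional, efficiency without rate conditions on both nuisances is familiar from balancing estimators (Hirshberg and Wager, 2021). Robins and Ritov (1997) show that uniform inference requires some restriction on the nuisances. The value $d/2$ appears in the minimax rates of Robins et al. (2009) when one nuisance is arbitrarily rough.

The proof of Theorem 1 borrows several ideas:

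- Its core is a version of Burke's (1956) theorem for reversible queues (Kelly, 1979), with dynamics resembling a self-correcting point process (Isham and Westcott, 1979).
- Balancing walks that preserve a Gaussian law appear in discrepancy theory (Liu, Sah and Sawhney, 2022).
- The variance correction in (3) is that of Ceperley and Dewing (1999).
- Masking a function by Gaussian noise is standard in differential privacy (Hall, Rinaldo and Wasserman, 2013; Dong, Roth and Su, 2022).

To our knowledge, the reduction from unknown to known censoring is new.

## 2 Preliminaries

### 2.1 Notation, Data, and Main Assumptions

Patient $i$ has covariates $X_i\in\mathcal X$, event time $T_i>0$ and censoring time $C_i>0$. We observe
$$O_i=(X_i,\tilde T_i,E_i),\qquad \tilde T_i=T_i\wedge C_i,\qquad E_i=\mathbb I[T_i\le C_i].$$
The horizon $t_0$ is fixed, and $u=(t,x)$ denotes a point of $\mathcal U=[0,t_0]\times\mathcal X$. We write $\Phi$ for the standard normal distribution function. All functions are assumed measurable.

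**Assumptions**

**(A1)** The training set $\mathcal D_{\rm train}$ of size $N$, the calibration set of size $n$ and the test cohort are independent i.i.d. samples from one population. We have $T\perp\!\!\!\perp C\mid X$. On $[0,t_0]$, the censoring time has conditional hazard $h(u)=e^{g(u)}$, with $g$ bounded.

**(A2)** The training data determine bounded functions $\hat g:\mathcal U\to\mathbb R$ and $\psi:\mathcal U\to\ell^2$ such that, with probability at least $1-\varepsilon$,
$$g\in\mathcal E:=\{\hat g+\langle b,\psi(\cdot)\rangle:\ \|b\|\le 1\}.\tag{1}$$

The pointwise half-width of this ellipsoid is $\omega(u)=\|\psi(u)\|$. Equivalently, (1) bounds the error $g-\hat g$ in the norm of a reproducing kernel Hilbert space. One may take $\varepsilon=0$ and read it as a sensitivity model around a black-box fit. Alternatively, Section 3.3 constructs $\mathcal E$ from data. Neither assumption restricts the law of $(X,T)$.

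### 2.2 Problem Statement and Outline of Approach

A score $\hat z$ fitted on $\mathcal D_{\rm train}$ defines the rules $A_\lambda(x)=\mathbb I[\hat z(x)\ge\lambda]$. For a fresh patient, the risk and yield of a rule $A$ are
$$r(A)=\mathbb P[T\le t_0\mid A(X)=1],\qquad \mu(A)=\mathbb P[A(X)=1],$$
with $r(A)=0$ if $\mu(A)=0$.

HP calibration seeks a liberal threshold $\hat\lambda$ satisfying $\mathbb P[r(A_{\hat\lambda})>\alpha]\le\delta$. FDR calibration selects cohort members so that the expected fraction of them with $T\le t_0$ is at most $\alpha$, counting an empty selection as zero.

For both goals, we first re-censor the calibration data. We then apply a method for known censoring at an adjusted level.

## 3 Reduction to Known Censoring

### 3.1 The Re-Censoring Algorithm

Fix tuning parameters $\rho,\kappa>0$. Let $\varphi=\psi/\rho$ and $\sigma=\|\varphi\|=\omega/\rho$. The *target hazard* and its survival function are
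$$\bar h=\exp\{\hat g+\omega+\kappa\sigma+\sigma^2/2\},\qquad \bar G(t\mid x)=\exp\Big\{-\int_0^t\bar h(v,x)\,dv\Big\}.\tag{2}$$
Both are determined by the training data, and $\bar h\ge h$ whenever $g\in\mathcal E$.

The algorithm maintains a state $w\in\mathbb R^{\mathbb N}$, which defines a running estimate of the hazard:
$$\pi(u,w)=\exp\{\hat g(u)+\langle w,\varphi(u)\rangle-\sigma^2(u)/2\}.\tag{3}$$
Here $\langle w,\varphi(u)\rangle$ is the limit of the partial sums, set to zero if there is no limit. For each $u$, the limit exists almost surely under all the Gaussian laws below. Appendix A1 explains how to compute with infinitely many features.

> **Algorithm 1: Re-censoring.**
>
> **Input:** calibration data; ellipsoid $(\hat g,\psi)$; parameters $\rho,\kappa$.
>
> Draw $w$ with independent $N(0,1)$ coordinates. For $i=1,\dots,n$:
>
> 1. Draw *proposals* from a Poisson process on $[0,t_0]$ with intensity $\bar h(\cdot,X_i)$.
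> 2. Visit the proposals $t<\tilde T_i$ in increasing order, writing $u=(t,X_i)$. With probability $1\wedge\{\pi(u,w)/\bar h(u)\}$, skip the proposal and update $w\leftarrow w-\varphi(u)$. Otherwise set $C_i^*=t$ and move to the next patient.
> 3. If $E_i=0$ and $\tilde T_i\le t_0$, set $C_i^*=\tilde T_i$ and update $w\leftarrow w+\varphi(\tilde T_i,X_i)$.
> 4. Otherwise let $C^*_i$ be the first proposal after $\tilde T_i$, or $\infty$ if there is none.
>
> **Output:** $O_i^*=\big(X_i,\ C_i^*,\ T_i\wedge C_i^*\wedge t_0,\ \mathbb I[T_i\le C_i^*\wedge t_0]\big)$ for $i\in[n]$.

The output is computable from the observed data, because $C_i^*\le C_i$ whenever patient $i$ was censored before $t_0$. Moreover, $C_i^*$ is available even for patients who experienced the event.

To understand the algorithm, note that the proposals already have the desired intensity. The real censoring events must be kept, so a matching number of proposals must be skipped among similar patients. The state $w$ records the imbalance. Each real censoring event makes later skips more likely, and each skip makes them less likely.

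### 3.2 Finite-Sample Guarantee

Condition on the training data. Define the *reference law* $\bar{\mathbb P}$ as follows. The pairs $(X_i,T_i)_{i\le n}$ have their true distribution. Given these pairs, the $C_i^*$ are independent, have hazards $\bar h(\cdot,X_i)$ on $[0,t_0]$, and equal $\infty$ otherwise.

**Theorem 1.** *Suppose $g\in\mathcal E$. Let $(X_i,T_i)_{i\le n}$ have any joint law. Given these pairs, let the $C_i$ be independent with hazards $h(\cdot,X_i)$. Then every $[0,1]$-valued function $f$ of $(X_i,T_i,C_i^*)_{i\le n}$ satisfies*
$$\mathbb E[f]\le\Phi\Big(\Phi^{-1}\big(\bar{\mathbb E}[f]+n\Phi(-\kappa)\big)+\rho\Big),\tag{4}$$
*where $\Phi^{-1}(p)=\infty$ for $p\ge1$. Moreover,*
$$d_{\rm TV}\Big(\mathrm{Law}\big((X_i,T_i,C_i^*)_{i\le n}\big),\ \bar{\mathbb P}\Big)\le\frac{\rho}{\sqrt{2\pi}}+n\Phi(-\kappa).\tag{5}$$

All proofs are in Appendix A2. The key fact is that the state has a Gaussian equilibrium, centered at the unknown estimation error. In equilibrium, the output follows the reference law, apart from a rare event on which $\pi$ exceeds $\bar h$. The algorithm starts from a Gaussian law whose center is at most $\rho$ away from the equilibrium center, and this discrepancy is incurred only once.

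Taking $\kappa=2\sqrt{\log n}$ gives $n\Phi(-\kappa)\le1/n$. The cost of the reduction is the added censoring, which satisfies
$$0\le\log(\bar h/h)\le2\omega+\frac{\kappa\omega}{\rho}+\frac{\omega^2}{2\rho^2}.\tag{6}$$
If $\|\omega\|_\infty\sqrt{\log n}\to0$, we can let $\rho\to0$ slowly enough that both (5) and (6) vanish.

For a desired error level $p\in(\varepsilon,1)$, define the adjusted level
$$p^-:=\Phi\big(\Phi^{-1}(p-\varepsilon)-\rho\big)-n\Phi(-\kappa).\tag{7}$$
We always take $\kappa$ large enough that $p^->0$. Subtracting $\varepsilon$ follows Berger and Boos (1994).

**Corollary 1.** *Assume (A1)–(A2). Let $L\in[0,1]$ be the loss of any procedure applied to the re-censored data. It may also depend on the training data, the cohort and independent randomness. If $\bar{\mathbb E}[L\mid\mathcal D_{\rm train}]\le p^-$ almost surely, then $\mathbb E[L]\le p$.*

For example, $L$ may be a false discovery proportion, or the indicator that a simultaneous confidence band or a prediction bound fails.

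### 3.3 An Explicit Confidence Ellipsoid

Suppose that
$$g=\langle b_0,\xi(\cdot)\rangle,\qquad\|b_0\|\le B,\tag{8}$$
for a known $B$ and a known feature map $\xi:\mathcal U\to\ell^2$ with $\|\xi\|\le1$. This covers balls in any separable reproducing kernel Hilbert space with a bounded kernel.

Let $\hat b$ be the minimum-norm minimizer, over $\|b\|\le B$, of the negative censoring log-likelihood
$$\ell(b)=\sum_{i\in\mathcal D_{\rm train}}\Big\{\int_0^{\tilde T_i\wedge t_0}e^{\langle b,\xi(t,X_i)\rangle}dt-(1-E_i)\,\mathbb I[\tilde T_i\le t_0]\,\langle b,\xi(\tilde T_i,X_i)\rangle\Big\}.$$
Define
$$V=\sum_{i\in\mathcal D_{\rm train}}\int_0^{\tilde T_i\wedge t_0}\xi(t,X_i)\otimes\xi(t,X_i)\,dt,\qquad a=\frac{e^B}{B}\sqrt{\frac N\varepsilon},$$
and set
$$\hat g=\langle\hat b,\xi\rangle,\qquad\psi=\sqrt8\,B\,(I+V/a)^{-1/2}\xi.\tag{9}$$

**Proposition 1.** *Under (A1) and (8), the ellipsoid (9) satisfies (A2) for every $N\ge1$ and every law of $(X,T)$.*

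*Suppose also that, for some $\vartheta\in[0,1)$ and $K<\infty$, every $f=\langle b,\xi\rangle$ satisfies*
$$\|f\|_\infty\le K\|b\|^{\vartheta}\Big(\mathbb E\int_0^{\tilde T\wedge t_0}f(t,X)^2dt\Big)^{(1-\vartheta)/2}.\tag{10}$$
*Then the choice $\varepsilon=N^{-1/2}$ gives $\mathbb E\|\omega\|_\infty=O(N^{-(1-\vartheta)/8})$, with a constant depending only on $B,K,\vartheta,t_0$.*

Condition (10) holds with $\vartheta=0$ in finite-dimensional models with nonsingular information. We verify it for Sobolev classes in the proof of Theorem 4. The rate is crude, but any polynomial rate suffices. In particular, $N=\lceil\sqrt n\rceil$ training observations are enough for the reduction to become lossless.

## 4 Calibration via High-Probability Risk Control

### 4.1 Upper Confidence Bounds and Learn-Then-Test Calibration

Let $Q(t\mid x)=\mathbb P[T\le t_0\mid T>t,X=x]$, and let $\hat Q$ be any $[0,1]$-valued estimate computed from the training data. For a hazard $h'$ with survival function $G'$, and a function $Q'$, the AIPCW pseudo-outcome (Robins and Rotnitzky, 1992) is
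$$\Psi(x,T,c;Q',h')=\frac{\mathbb I[T\le c\wedge t_0]}{G'(T)}+\frac{\mathbb I[c<T,\ c\le t_0]\,Q'(c)}{G'(c)}-\int_0^{T\wedge c\wedge t_0}\frac{Q'(t)h'(t)}{G'(t)}\,dt,\tag{11}$$
with all functions evaluated at $x$. We use the re-censored data and the target hazard:
$$\hat\Psi_i=\Psi(X_i,T_i,C_i^*;\hat Q,\bar h).$$
These values are at most $M:=\sup_x1/\bar G(t_0\mid x)$, a known constant.

For a rule $A$, let $I=\{i:A(X_i)=1\}$. Let $(D_0,(D_i)_{i\in I})$ be independent of the data and uniform on the simplex. Following Gaffke (2005), define
$$\mathrm{UCB}(A)=\text{the }(1-\delta^-)\text{ quantile, given the data, of }\ D_0M+\sum_{i\in I}D_i\hat\Psi_i.\tag{12}$$

For Learn-Then-Test calibration (Angelopoulos et al., 2025), choose thresholds $\lambda_1>\dots>\lambda_L$ using the training data. Examine them in order, stopping at the first with $\mathrm{UCB}(A_\lambda)>\alpha$. Let $\hat\lambda$ be the last threshold that passed, or $\infty$ if none did.

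**Theorem 2.** *Under (A1)–(A2), for every $n$, every $\hat Q$ and every rule $A$ determined by the training data,*
$$\mathbb P[r(A)>\mathrm{UCB}(A)]\le\delta.$$
*Consequently, $\mathbb P[r(A_{\hat\lambda})>\alpha]\le\delta$.*

The same bound applies however few patients are selected. Several threshold paths can be combined by dividing $\delta$ among them.

### 4.2 Asymptotic Efficiency

Fix the population and let $n\to\infty$, allowing all fitted objects to depend on $n$. For a rule $A$ with $\mu(A)>0$, the efficient influence function of $r(A)$ is
$$\zeta(O)=\frac{A(X)\{\Psi(X,T,C;Q,h)-r(A)\}}{\mu(A)}.$$
Its variance is the efficiency bound whether or not $h$ is known (Robins and Rotnitzky, 1992).

**Theorem 3.** *Assume (A1)–(A2), with $\varepsilon\to0$, $\rho\to0$ and $\kappa=2\sqrt{\log n}$. Let $A_n$ be rules determined by the training data, and suppose $\operatorname{Var}\zeta>0$. Suppose that the following quantities, with expectations taken given the training data, tend to zero in probability:*
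$$\frac{\kappa\|\omega\|_\infty}{\rho},\qquad \mathbb E\int_0^{T\wedge t_0}(\hat Q-Q)^2(t\mid X)\,dt,\qquad\mathbb P[A_n(X)\ne A(X)].$$
*Then*
$$\mathrm{UCB}(A_n)=r(A_n)+\frac1n\sum_{i=1}^n\zeta(O_i)+\Phi^{-1}(1-\delta)\sqrt{\frac{\operatorname{Var}\zeta}{n}}+o_P(n^{-1/2}).$$

The expansion involves the *original* observations and the *true* models. Thus the added censoring, the randomization and the adjustment of $\delta$ have no first-order effect.

The ordinary AIPCW bound can fail under these same conditions. Take $\hat h=(1-e_n)h$ and $\hat Q=(1-e_n)Q$, with $e_n=n^{-1/8}$. The bias formula in Proposition 1 of Sesia and Svetnik (2025b) gives a negative bias of order $n^{-1/4}$, so the coverage of the ordinary bound tends to zero. Theorems 2 and 3 apply to this example with a one-dimensional ellipsoid.

## 5 Calibration via FDR Control and Conformal Inference

Re-censoring also gives access to methods for uncensored data. Draw independent uniform variables $U_i$, and retain the patients in
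$$\mathcal K=\Big\{i:\ C_i^*>t_0,\ \ U_i\le\frac1{M\,\bar G(t_0\mid X_i)}\Big\}.$$
Their event status at $t_0$ is observed. For cohort member $j$, compute the conformal p-value of Jin and Candès (2023), breaking ties among scores at random:
$$p_j=\frac{1+\#\{i\in\mathcal K:\ T_i\le t_0,\ \hat z(X_i)\ge\hat z(X_{n+j})\}}{1+|\mathcal K|}.$$

**Corollary 2.** *Under (A1)–(A2), the Benjamini–Hochberg procedure applied to these p-values at level $\alpha^-$ has FDR at most $\alpha$, for all calibration and cohort sizes.*

The FDR bound in Theorem 1 of Sesia and Svetnik (2025b) has error terms multiplied by moments of the reciprocal selected fraction. These moments can be large when selections are rare. Corollary 2 has no such terms.

## 6 The Smoothness Needed for Re-Censoring

Let $\mathcal X=[0,1]^d$ and $\mathcal H_s=H^1([0,t_0])\otimes H^s([0,1]^d)$, a tensor product of Sobolev spaces with $s>0$. Fix $B>0$ and $c\in(0,1]$. Let $\mathcal P_s$ consist of the populations satisfying (A1) for which:

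- $\|g\|_{\mathcal H_s}\le B$;
- $X$ has a density bounded below by $c$;
- $\mathbb P[T>t_0\mid X]\ge c$.

The hazards need not be proportional, and the survival law need not be smooth.

A *re-censoring scheme* chooses a hazard $\bar h$ from the training data. Using all the data and independent randomness, it then outputs times $C^*_i\in[0,t_0]\cup\{\infty\}$, with $C_i^*\le C_i$ whenever $C_i<T_i\wedge t_0$. Call a sequence of schemes *lossless* if the following hold uniformly over $\mathcal P_s$:

1. The expected total variation distance between the law of $(X_i,T_i,C_i^*)_{i\le n}$ given $\mathcal D_{\rm train}$ and the reference law tends to zero.
2. $\|\log(\bar h/h)\|_\infty\to0$ in probability.

**Theorem 4.** *Suppose $n^{q}\le N\le n$ for some $q>0$. A lossless re-censoring scheme exists if and only if $s>d/2$. In that case, Algorithm 1 with the ellipsoid (9) is lossless for $\varepsilon=N^{-1/2}$, $\rho=1/\log n$ and $\kappa=2\sqrt{\log n}$. These choices also satisfy the conditions on $\varepsilon,\rho,\kappa,\omega$ in Theorem 3.*

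## 7 Discussion

Re-censoring separates the estimation of the censoring mechanism from the inference that follows. A method needs to be analyzed only under a known hazard, after which Corollary 1 applies.

The approach has limitations. Its validity rests on (A2), and we do not claim that a correct survival model protects it when (A2) fails. Theorem 4 shows that some restriction on the censoring mechanism is unavoidable for a reduction of this kind. We also require a censoring hazard, so step-function fits must be smoothed.

Our results are theoretical. The constants in Proposition 1 are conservative, and the added censoring in (6) may be substantial in small samples. Sharper confidence ellipsoids would reduce it directly. It would also be useful to develop the analogous reduction for estimated treatment assignment and missingness probabilities.

## A1 Additional Methodological Details

Algorithm 1 uses the state only through $W(u)=\langle w,\varphi(u)\rangle$. Initially, $W$ is a centered Gaussian field with covariance $k(u,u')=\langle\varphi(u),\varphi(u')\rangle$. An update at $u'$ adds $\pm k(\cdot,u')$ to it.

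The field is needed only at the proposals and the observed censoring times, and all proposals can be drawn in advance. It therefore suffices to sample one Gaussian vector, of expected dimension at most $n(1+t_0\|\bar h\|_\infty)$, and to update it by columns of its covariance matrix. With $p$ features, one can instead store $w$ and spend $O(p)$ operations per point.

## A2 Mathematical Proofs and Auxiliary Theoretical Results

### A2.1 The Re-Censoring Theorem

Since $g\in\mathcal E$, we can write $g=\hat g+\langle\beta,\varphi\rangle$ with $\|\beta\|\le\rho$. Let $\gamma_\beta=\bigotimes_jN(\beta_j,1)$. Abbreviate $\gamma=\gamma_\beta$, and write $\gamma[F]$ for an integral over $w$.

By the Cameron–Martin formula, shifting $\gamma$ by $\varphi(u)$ multiplies it by the density $\exp\{\langle w-\beta,\varphi(u)\rangle-\sigma^2(u)/2\}$. This density equals $\pi(u,w)/h(u)$. Suppressing $u$, we obtain, for bounded $F$,
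$$h\,\gamma[F(w+\varphi)]=\gamma[\pi(w)F(w)].\tag{A1}$$

Define
$$a(w)=\pi(w)\wedge\bar h,\qquad b(w)=1\wedge\frac{\bar h}{\pi(w+\varphi)}.$$
Apply (A1) to $(1\wedge\bar h/\pi)F$, and then replace $F$ by $F(\cdot-\varphi)$. This gives two balance identities:
$$h\,\gamma[b(w)F(w+\varphi)]=\gamma[a(w)F(w)],\tag{A2}$$
$$h\,\gamma[b(w)F(w)]=\gamma[a(w)F(w-\varphi)].\tag{A3}$$

**An ideal process.** Fix a patient $(x,T)$ and put $\tau=T\wedge t_0$. Take independent Poisson processes on $[0,t_0]$ of *arrivals*, with intensity $h(\cdot,x)$, and *proposals*, with intensity $\bar h(\cdot,x)$. The patient is active until stopped or until time $\tau$. While the patient is active:

- A proposal at $t$ is skipped with probability $a(w)/\bar h$, and then $w\leftarrow w-\varphi$. Otherwise the patient is stopped with $C^*=t$.
- An arrival at $t$ is accepted with probability $b(w)$. Then $w\leftarrow w+\varphi$ and the patient is stopped with $C^*=t$. Otherwise the arrival is *rejected* and nothing changes.

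If the patient is not stopped before $\tau$, let $C^*$ be the first proposal after $\tau$, or $\infty$ if there is none.

**Lemma A1.** *Suppose the initial state has law $\gamma$ and is independent of the Poisson processes and coin flips. Then:*

1. *$C^*$ has hazard $\bar h(\cdot,x)$ on $[0,t_0]$.*
2. *The final state has law $\gamma$ and is independent of $C^*$.*
3. *The probability of any rejection is at most $\Phi(-\kappa)$.*
4. *The probability of being stopped by a proposal is at most $\|1-h/\bar h\|_\infty+\Phi(-\kappa)$.*

*Proof.* For $t\le\tau$, let $m_t[F]=\mathbb E[F(w_t);\ \text{not stopped by time }t]$. The jump rates are bounded, so
$$m_t[F]=\gamma[F]+\int_0^tm_v[L_vF]\,dv,\tag{A4}$$
where, with all coefficients evaluated at $(v,x)$,
$$L_vF(w)=a(w)F(w-\varphi)-\bar hF(w)-h\,b(w)F(w).$$

By (A3), $\gamma[L_vF]=-\bar h\,\gamma[F]$. Hence $\bar G(t\mid x)\gamma$ also solves (A4). The operators $L_v$ are bounded in supremum norm by some constant $K_0$. Iterating (A4) $k$ times shows that the two solutions differ in variation norm by at most $2(K_0t)^k/k!$. Therefore
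$$m_t=\bar G(t\mid x)\,\gamma.\tag{A5}$$

Let $w'$ be the final state. For $t<\tau$, equations (A5) and (A2) give
$$\begin{aligned}\mathbb E[F(w');\ C^*\in dt]&=m_t\big[h\,b(w)F(w+\varphi)+(\bar h-a(w))F(w)\big]\,dt\\&=\bar G(t\mid x)\,\bar h(t,x)\,\gamma[F]\,dt.\end{aligned}$$
If the patient is not stopped, the final state has conditional law $\gamma$ by (A5), and the proposals after $\tau$ are independent of it. This proves claims 1 and 2.

Under $\gamma$, we have $\log\pi(w+\varphi)=g+\sigma Z+\sigma^2/2$ with $Z$ standard normal. Since $g\le\hat g+\omega$, definition (2) shows that $b(w)<1$ requires $\sigma Z>\kappa\sigma$. Thus $\gamma[1-b]\le\Phi(-\kappa)$. By (A5), the expected number of rejections is
$$\int_0^\tau\bar G\,h\,\gamma[1-b]\,dt\le\Phi(-\kappa)\int_0^\tau\bar G\,\bar h\,dt\le\Phi(-\kappa),$$
which proves claim 3.

Finally, (A2) with $F=1$ gives $\gamma[a]=h\,\gamma[b]$. The probability in claim 4 is therefore
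$$\int_0^\tau\bar G\,\gamma[\bar h-a]\,dt=\int_0^\tau\bar G\,\big(\bar h-h+h\,\gamma[1-b]\big)\,dt\le\|1-h/\bar h\|_\infty+\Phi(-\kappa).\qquad\square$$

*Proof of Theorem 1.* On $[0,t_0]$, realize each $C_i$ as the first point of its arrival process. We compare three ways of processing the sample.

*Step 1: the ideal process, started from $\gamma_\beta$.* Condition on all pairs $(X_i,T_i)$, and pass each patient's final state to the next patient. By Lemma A1 and induction, after $i$ patients the variables $C_1^*,\dots,C_i^*$ and the current state are mutually independent. The times have their target laws, and the state has law $\gamma_\beta$. Thus the output has law exactly $\bar{\mathbb P}$.

*Step 2: Algorithm 1, started from $\gamma_\beta$.* Use the same initial state, Poisson processes and coin flips. If the ideal process rejects no arrival, the two runs coincide. By claim 3 of Lemma A1, they differ with probability at most $n\Phi(-\kappa)$.

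Let $F(w)\in[0,1]$ be the expectation of $f$ when Algorithm 1 starts at $w$. We have shown that
$$\gamma_\beta[F]\le\bar{\mathbb E}[f]+n\Phi(-\kappa).$$

*Step 3: Algorithm 1, started from $\gamma_0$.* This is the actual procedure, so $\mathbb E[f]=\gamma_0[F]$. The Neyman–Pearson lemma for a Gaussian shift gives
$$\gamma_0[F]\le\Phi\big(\Phi^{-1}(\gamma_\beta[F])+\|\beta\|\big),$$
which proves (4). Also,
$$d_{\rm TV}(\gamma_0,\gamma_\beta)=2\Phi(\|\beta\|/2)-1\le\rho/\sqrt{2\pi}.$$
Together with Step 2, this proves (5). $\square$

The same argument shows that the right side of (5) bounds the distance between the actual and ideal laws of $(X_i,T_i,C_i,C_i^*)_{i\le n}$, with the original censoring times included. We use this in the proof of Theorem 3.

*Proof of Corollary 1.* Condition on the training data, and average $L$ over the cohort and any extra randomness. If $g\in\mathcal E$, then (4) and (7) bound the conditional expected loss by $p-\varepsilon$. The event $g\notin\mathcal E$ contributes at most $\varepsilon$. $\square$

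### A2.2 The Confidence Ellipsoid

*Proof of Proposition 1.* The function $\ell$ is convex and continuous, so it attains its minimum on the closed ball.

The vector $-\nabla\ell(b_0)$ is a sum of $N$ independent integrals of $\xi$ against censoring martingales. Each has mean zero and second moment
$$\mathbb E\int_0^{\tilde T\wedge t_0}\|\xi\|^2h\,dt\le\mathbb P[E=0,\ \tilde T\le t_0]\le1.$$
By Markov's inequality, $\|\nabla\ell(b_0)\|\le\sqrt{N/\varepsilon}$ with probability at least $1-\varepsilon$.

Put $\Delta=\hat b-b_0$, so that $\|\Delta\|\le2B$. On the ball, the Hessian of $\ell$ is at least $e^{-B}V$. Hence
$$0\ge\ell(\hat b)-\ell(b_0)\ge\langle\nabla\ell(b_0),\Delta\rangle+\tfrac12e^{-B}\langle\Delta,V\Delta\rangle.$$
On the event above, $\langle\Delta,V\Delta\rangle\le4Be^B\sqrt{N/\varepsilon}=4B^2a$, with $a$ as in Section 3.3. It follows that
$$\langle\Delta,(I+V/a)\Delta\rangle\le8B^2.\tag{A6}$$
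Thus $g-\hat g=\langle b,\psi\rangle$, where $b=-(I+V/a)^{1/2}\Delta/(\sqrt8B)$ has norm at most one.

For the second claim, $\omega(u)$ is the supremum of $|\langle\Delta,\xi(u)\rangle|$ over all $\Delta$ satisfying (A6). Let $\Sigma=\mathbb E[V]/N$. Every such $\Delta$ satisfies $\|\Delta\|^2\le8B^2$ and
$$\langle\Delta,\Sigma\Delta\rangle\le\frac{8B^2}{N}\big(a+\|V-N\Sigma\|_{\rm op}\big).$$
The summands of $V$ are independent and have Hilbert–Schmidt norm at most $t_0$. Therefore $\mathbb E\|V-N\Sigma\|_{\rm op}\le t_0\sqrt N$. With $\varepsilon=N^{-1/2}$, we have $a=O(N^{3/4})$, so the right side has expectation $O(N^{-1/4})$. Inequality (10) and Jensen's inequality complete the proof. $\square$

### A2.3 Finite-Sample Calibration

We use the following theorem of Vlassis and Thomas (2026), also stated as Theorem 2.1 in Ming et al. (2026).

> Let $Y_1,\dots,Y_k$ be independent and nonnegative, with means at most one. Let $(D_0,\dots,D_k)$ be independent of them and uniform on the simplex. Then $P=\mathbb P[\sum_{i=1}^kD_iY_i\le1\mid Y]$ satisfies $\mathbb P[P\le p]\le p$ for all $p\in[0,1]$.

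**Lemma A2.** *Let $h'$ and $Q'$ be bounded.*

1. *If $c$ has hazard $h'(\cdot,x)$, then $\mathbb E_c\,\Psi(x,T,c;Q',h')=\mathbb I[T\le t_0]$.*
2. *For fixed $c$, we have $\mathbb E[\Psi(x,T,c;Q,h')\mid X=x]=\mathbb P[T\le t_0\mid X=x]$.*

*Proof.* This is the usual double robustness calculation. In claim 1, the first term of (11) has mean $\mathbb I[T\le t_0]$. The other two terms both have mean $\int_0^{T\wedge t_0}Q'h'\,dt$, so they cancel.

For claim 2, put $R(t)=\mathbb P[t<T\le t_0\mid X=x]$ and $v=c\wedge t_0$. Integration by parts shows that the mean of (11) is
$$-\int_{(0,v]}\frac{dR}{G'}+\frac{R(v)}{G'(v)}-\int_0^vR\,d\Big(\frac1{G'}\Big)=R(0).\qquad\square$$

*Proof of Theorem 2.* Work under $\bar{\mathbb P}$, and condition on the training data and on $I$. If $I$ is empty, then $\mathrm{UCB}(A)=M>1$ and the bound holds.

Otherwise, Lemma A2 shows that the $\hat\Psi_i$, $i\in I$, are i.i.d. with mean $r(A)$. Apply the cited theorem to $Y_i=(M-\hat\Psi_i)/(M-r(A))$. Its p-value is
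$$P=\mathbb P\Big[D_0M+\sum_{i\in I}D_i\hat\Psi_i\ge r(A)\ \Big|\ \text{data}\Big].$$
If $r(A)>\mathrm{UCB}(A)$, then $P\le\delta^-$. This event therefore has reference probability at most $\delta^-$, and Corollary 1 proves the first claim.

For the second claim, let $\lambda^\dagger$ be the first threshold on the path with risk above $\alpha$, or $\infty$ if there is none. It is determined by the training data and the population. If $r(A_{\hat\lambda})>\alpha$, then $\lambda^\dagger$ was tested and passed. Thus $\mathrm{UCB}(A_{\lambda^\dagger})\le\alpha<r(A_{\lambda^\dagger})$, and the first claim applies. $\square$

*Proof of Corollary 2.* Under $\bar{\mathbb P}$, given all pairs $(X_i,T_i)$, patients are retained independently with the same probability $1/M$. Conditional on $\mathcal K$, the retained patients are therefore an i.i.d. sample from the population.

For i.i.d. calibration and test samples with observed calibration labels, Jin and Candès (2023) prove that Benjamini–Hochberg applied to these p-values controls the FDR at its nominal level, here $\alpha^-$. Apply Corollary 1 with $L$ equal to the false discovery proportion. $\square$

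### A2.4 Asymptotic Efficiency

*Proof of Theorem 3.* Condition on the training data, on the event $g\in\mathcal E$, whose probability tends to one. All limits of conditional moments below hold in probability.

By the remark after the proof of Theorem 1, the actual and ideal processes are at total variation distance $o(1)$. We may therefore work with the ideal process. By (6), $\|\bar h-h\|_\infty\to0$. In particular, $M$ and all pseudo-outcomes are bounded by a fixed constant with probability tending to one.

*Step 1: replacing the pseudo-outcomes.* Let $\Psi_i=\Psi(X_i,T_i,C_i;Q,h)$. Write $\hat\Psi_i-\Psi_i=\Delta_{1i}+\Delta_{2i}$, where
$$\begin{aligned}\Delta_{1i}&=\Psi(X_i,T_i,C_i^*;\hat Q,\bar h)-\Psi(X_i,T_i,C_i^*;Q,\bar h),\\ \Delta_{2i}&=\Psi(X_i,T_i,C_i^*;Q,\bar h)-\Psi(X_i,T_i,C_i;Q,h).\end{aligned}$$

The ideal output has law $\bar{\mathbb P}$. Hence the variables $A_n(X_i)\Delta_{1i}$ are i.i.d., and they have mean zero by Lemma A2. The isometry for counting process martingales gives
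$$\mathbb E\Delta_{1i}^2=\mathbb E\int_0^{T\wedge t_0}(\hat Q-Q)^2\,\frac{\bar h}{\bar G}\,dt\to0.$$

To handle $\Delta_{2i}$, let $\mathcal F_{i-1}$ contain the initial state and all data and randomness of earlier patients. Let $C_i^\circ$ be the time produced for patient $i$ from the same incoming state, Poisson processes and coin flips, but with $T_i$ replaced by $\infty$. The two runs agree until $T_i\wedge t_0$. Replacing $C_i^*$ by $C_i^\circ$ therefore leaves the pseudo-outcome unchanged almost surely.

Given $\mathcal F_{i-1}$ and $X_i$, the pair $(C_i^\circ,C_i)$ is independent of $T_i$. Claim 2 of Lemma A2 then shows that the variables $A_n(X_i)\Delta_{2i}$ are martingale differences.

By claims 3 and 4 of Lemma A1,
$$\mathbb P[C_i^\circ\wedge t_0\ne C_i\wedge t_0]\le\|1-h/\bar h\|_\infty+2\Phi(-\kappa)\to0.$$
When these times agree, $|\Delta_{2i}|=O(\|\bar h-h\|_\infty)$. Since $\Delta_{2i}$ is bounded, $\max_i\mathbb E\Delta_{2i}^2\to0$. Chebyshev's and Markov's inequalities now give
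$$\sum_iA_n(X_i)(\hat\Psi_i-\Psi_i)=o_P(\sqrt n),\qquad\frac1n\sum_i(\hat\Psi_i-\Psi_i)^2=o_P(1).\tag{A7}$$

*Step 2: the selected mean and variance.* We have $\mu(A_n)\to\mu(A)$ and $r(A_n)\to r(A)$. The variables
$$A_n(X_i)\{\Psi_i-r(A_n)\}-A(X_i)\{\Psi_i-r(A)\}$$
are i.i.d., with mean zero and vanishing variance.

Let $k=|I|$, and let $\bar\Psi$ be the mean of the selected $\hat\Psi_i$. Since $k/n\to\mu(A)$, (A7) yields
$$\bar\Psi=r(A_n)+\frac1n\sum_i\zeta(O_i)+o_P(n^{-1/2}).$$
It also shows that the sample variance of the selected $\hat\Psi_i$ tends to $v^2=\mu(A)\operatorname{Var}\zeta$.

*Step 3: the quantile.* Write $D_i=e_i/\sum_je_j$, with independent standard exponential variables $e_i$. Then
$$\sqrt k\Big(D_0M+\sum_{i\in I}D_i\hat\Psi_i-\bar\Psi\Big)=\frac{k}{\sum_je_j}\cdot\frac{e_0(M-\bar\Psi)+\sum_{i\in I}(e_i-1)(\hat\Psi_i-\bar\Psi)}{\sqrt k}.$$
The coefficients are bounded. By Lyapunov's theorem, the conditional law of this variable tends to $N(0,v^2)$ in probability. Since $\delta^-\to\delta$,
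$$\mathrm{UCB}(A_n)=\bar\Psi+\Phi^{-1}(1-\delta)\,v/\sqrt k+o_P(n^{-1/2}).$$
Combining this with Step 2 proves the theorem. $\square$

### A2.5 The Smoothness Threshold

*Proof of Theorem 4.*

**Existence for $s>d/2$.** Choose $\vartheta<1$ with $\vartheta>1/2$ and $\vartheta s>d/2$. Let $(e_l)$ and $(e'_j)$ be orthonormal bases of $L^2([0,t_0])$ and $L^2([0,1]^d)$ that are also orthogonal in $H^1$ and $H^s$. Denote their squared Sobolev norms by $\nu_l$ and $\nu'_j$.

The weights $\nu_l^\vartheta$ and $(\nu'_j)^\vartheta$ define the interpolation spaces $H^\vartheta$ and $H^{\vartheta s}$. Both embed in the bounded continuous functions (Triebel, 1978). Hence $\sum_l\nu_l^{-\vartheta}e_l(t)^2$ and $\sum_j(\nu'_j)^{-\vartheta}e'_j(x)^2$ are bounded. For $f=\sum f_{lj}e_le'_j$, the Cauchy–Schwarz and Hölder inequalities give
$$\|f\|_\infty^2\le K_1\sum_{l,j}(\nu_l\nu'_j)^\vartheta f_{lj}^2\le K_1\|f\|_{\mathcal H_s}^{2\vartheta}\|f\|_{L^2}^{2(1-\vartheta)}.$$

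In particular, $\mathcal H_s$ has a bounded kernel, so (8) holds after rescaling $B$ by a constant. On $\mathcal P_s$, both the density of $X$ and $\mathbb P[\tilde T>t_0\mid X]$ are uniformly bounded below. Thus (10) holds with a uniform constant.

Proposition 1 and $N\ge n^q$ show that $\mathbb E\|\omega\|_\infty$ decreases polynomially in $n$, uniformly over $\mathcal P_s$. Hence $\kappa\|\omega\|_\infty/\rho\to0$ in probability, uniformly. Since $\varepsilon\to0$, the two requirements for losslessness follow from (5) and (6).

**Impossibility for $s\le d/2$.** The idea is to perturb the hazard on cells so small that the scheme cannot learn which way to correct it.

*Step 1: a family of populations.* Let $X$ be uniform and $T\equiv2t_0$. Divide $[0,1]^d$ into $J^d$ equal cubes, where $J=\lceil n^{1/d}\rceil$. Fix a nonzero smooth function $\chi$, compactly supported in $(0,1)^d$, with $|\chi|\le1$. For signs $\eta_j\in\{-1,1\}$ indexed by the cubes, put
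$$f_\eta(x)=\sum_j\eta_j\chi(Jx-j),\qquad g_\eta(t,x)=\frac{c_1f_\eta(x)}{\sqrt n}.$$
After $t_0$, let the censoring hazard equal one.

The bumps have disjoint supports, so $\|f_\eta\|_{H^s}=O(J^s)$ for integer $s$. The same holds for all $s$ by interpolation. Since $J^s=O(\sqrt n)$, all these populations belong to $\mathcal P_s$ for a sufficiently small constant $c_1>0$.

Draw the signs independently and uniformly. For $y\in[-1,1]^n$, define
$$L(y)=\frac1{\sqrt n}\sum_{i=1}^nf_\eta(X_i)\,y_i.$$

*Step 2: small corrections have no effect on $L$.* Suppose $y$ is a function of the training data, the calibration data and independent randomness. We claim that
$$\frac1n\sum_i|y_i|=o_P(1)\quad\Longrightarrow\quad L(y)=o_P(1).\tag{A8}$$

Let $n_j$ count the training and calibration patients in cube $j$. Let $Y_j\le n_j$ be the sum of $|y_i|$ over its calibration patients.

The likelihood factorizes over cubes, so the signs are independent given the data and the auxiliary randomness. Each patient changes the log odds of the corresponding sign by $O(n^{-1/2})$. The conditional mean of $\eta_j$ is therefore $O(n_j/\sqrt n)$. It follows that the absolute conditional mean and the conditional variance of $L(y)$ are both bounded by a constant times
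$$\frac1n\sum_jn_jY_j\le\Big(\frac1n\sum_jn_j^3\Big)^{1/2}\Big(\frac1n\sum_jY_j\Big)^{1/2}.$$
There are at most $2^dn$ cubes, and each $n_j$ is binomial with mean at most two. Thus the first factor is $O_P(1)$. The second is $o_P(1)$ by assumption, which proves (A8).

*Step 3: a contradiction.* Suppose a lossless scheme exists. Its two properties hold uniformly, so they also hold on average over $\eta$. Define
$$Z_i=\mathbb I[C_i\le t_0],\qquad Z_i^*=\mathbb I[C_i^*\le t_0],\qquad\bar p_i=1-\bar G(t_0\mid X_i),\qquad p=1-e^{-t_0}.$$

By property 2, $\max_i|\bar p_i-p|\to0$ in probability. By property 1 and the law of large numbers, the average of the $Z_i^*$ tends to $p$. So does the average of the $Z_i$. Because $Z_i^*\ge Z_i$ almost surely, it follows that $n^{-1}\sum_i|Z_i^*-Z_i|\to0$. Applying (A8) twice gives
$$L(Z^*-\bar p)=L(Z-p)+o_P(1).\tag{A9}$$

Let $v^2=p(1-p)\int\chi^2$. Under the reference law, given $\eta$ and the training data, $L(Z^*-\bar p)$ is a normalized sum of bounded i.i.d. centered variables. Their variance tends to $v^2$. By property 1, the left side of (A9) therefore tends in distribution to $N(0,v^2)$.

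On the other hand,
$$\mathbb P[Z_i=1\mid X_i,\eta]=p+c_1t_0e^{-t_0}f_\eta(X_i)/\sqrt n+O(1/n).$$
So the right side of (A9) tends in distribution to $N\big(c_1t_0e^{-t_0}\int\chi^2,\ v^2\big)$. Its mean is positive, which is a contradiction. $\square$
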